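# Moving-Average Passivity: An Exact Condition for End-to-End Neural-PI Guarantees in Fleets of Controllable Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural-PI controller uses gradients of convex neural networks as its proportional and integral terms. Its stability and tracking guarantees hold for all values of the weights, but they assume an equilibrium-independent passive (EIP) plant. We replace this assumption by a necessary and sufficient one. Consider a family of smooth nonlinear plants, each controllable and locally stabilizable by some linear PI law with positive definite gains. Let one controller, with unrestricted communication, act on a fleet of any size drawn from the family. We prove that all such loops are locally exponentially stable and track along every bounded solution if and only if the plants are passive on cycles relative to a common moving average of their past inputs, with nonincreasing weights. This admits plants that are not passive. When the condition fails, some softplus networks sustain a periodic tracking error. The condition reduces to the cyclic form of EIP if the proportional term need not be a gradient, or if the time scales of the plants are arbitrary. For controllable linear plants without imaginary-axis zeros, we obtain an exact frequency-domain test for global asymptotic stability of all such loops.

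## 1 Introduction

A controller whose guarantees do not depend on its weights can be trained by any method. Cui, Jiang, Zhang and Shi [1] obtained such end-to-end guarantees for Neural-PI control, in which both terms of a PI law are gradients of strictly convex networks. They applied it to vehicle platoons and power grids, where one controller acts on many units.

Their theorem assumes equilibrium-independent passivity [2, 3], which they list as a limitation. There is reason to expect that less is needed. Their proof uses only the monotonicity of the proportional term, while the architecture makes that term a gradient.

Existing converse theorems do not settle the matter. Converses of the passivity theorem [4, 5] require stability against all passive dynamical systems, whereas a Neural-PI controller has just one integrator per output. The converse theorems for integral quadratic constraints in [6] concern linear systems. Zames–Falb multipliers [7, 8] exploit gradient structure and give sufficient conditions. The closest exactness result is due to Kharitenko and Scherer [9]. They treat a discrete-time linear system with one slope-restricted nonlinearity, and show that the multiplier test becomes exact when arbitrarily many copies of the system are allowed. Here the plants are nonlinear, and there are two nonlinearities linked by an integrator. We ask: *For which plants does every Neural-PI controller stabilize and track, however many of them it controls?*

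**Contributions.** EIP measures the supplied power relative to the equilibrium input. The answer is to measure it relative to a moving average of past inputs.

1) For smooth controllable plants that some positive definite linear PI law stabilizes locally, we prove that moving-average passivity is necessary and sufficient for local stability and tracking along bounded solutions in all fleets (Theorem 1). No stability margin or uniform gain bound is assumed. The oscillations that prove necessity are produced by softplus networks with full communication.

2) Under the same assumptions, the cyclic form of EIP becomes necessary if the proportional term may be a non-gradient monotone map, or if the plants may run at arbitrary speeds (Theorem 2).

3) For controllable linear plants without imaginary-axis zeros, we characterize global asymptotic stability of all fleets (Theorem 3). In one family of examples, every positive definite linear PI law is stabilizing, yet the nonlinear guarantee depends on whether a ratio of two frequencies is an integer.

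## 2 Background and Preliminaries

An *agent* is a system

$$\dot x=f(x,u),\qquad y=h(x), \tag{1}$$

together with an equilibrium $(x^*,u^*)$ and the setpoint $\bar y=h(x^*)$. The state lies in an open set $\mathcal X$, the vectors $u,y$ lie in $\mathbb R^m$, and $f,h$ are $C^\infty$. Inputs are piecewise continuous. The same dynamics at another setpoint count as another agent.

We write $e=\bar y-y$ and $\tilde u=u-u^*$. The linearization at the equilibrium is $(A,B,C)$, with transfer matrix $P(\lambda)$ and inverse $Z=P^{-1}$. We set $\operatorname{He}M=(M+M^{\mathsf H})/2$, and $\langle\cdot\rangle$ denotes the mean over a period. The Bregman distance of $g$ is

$$D_g(z,z')=g(z)-g(z')-\nabla g(z')^\top(z-z').$$

**Definition 1 (Convex PI and Neural-PI controllers).** A *convex PI controller* is a law

$$u=\nabla g^P(e)+\nabla g^I(s),\qquad \dot s=e, \tag{2}$$

where $g^P,g^I$ are $C^2$ with positive definite Hessians, and $\nabla g^P(0)+\nabla g^I(s^*)=u^*$ for some $s^*$. It is a *Neural-PI controller* if both potentials are positive linear combinations of the softplus input-convex networks of [1].

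The sums over communication groups in [1] have this form. We use one approximation result: on a compact set, a Lipschitz strictly convex function is, up to an additive constant, a uniform limit of such networks ([1, Theorem 1], building on [10, 11]). Adding $\epsilon\sum_i\log(1+e^{z_i})$ makes the Hessian positive definite.

An agent is *EIP* if some $S\ge0$ with $S(x^*)=0$ satisfies

$$S(x(t))-S(x(0))\le\int_0^t\big[(y-\bar y)^\top\tilde u-\rho|e|^2\big] \tag{3}$$

along all trajectories, with $\rho\ge 0$. The assumption in [1] includes $\rho>0$ and positive definiteness of $S$.

## 3 Problem Statement

### 3.1 End-to-end guarantees for fleets

Let $\mathcal A$ be a nonempty family of agents. A *fleet* is a finite list of agents from $\mathcal A$, with repetitions allowed. Their inputs and outputs are stacked, and one controller (2) acts on the stacked error. A solution is *bounded* if $(x,s)$ stays in a compact subset of the state space for all $t\ge0$.

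**Definition 2 (End-to-end guarantee).** The family $\mathcal A$ has the *end-to-end guarantee* if, for every fleet and every convex PI controller, $(x^*,s^*)$ is locally exponentially stable and every bounded solution satisfies $y(t)\to\bar y$.

Both applications in [1] are fleets of first-order agents. In the platoon, relative positions are affine functions of $s$, so the coupling adds a convex quadratic to $g^I$. In the grid, the line flows add a cosine potential, which is convex on the operating region considered there.

### 3.2 Standing assumption

**Assumption 1.** For each agent in $\mathcal A$:

- (i) every state in $\mathcal X$ can be reached from $x^*$ and steered to $x^*$;
- (ii) $(A,B)$ is controllable;
- (iii) some law $\tilde u=K_Pe+K_Is$ with symmetric $K_P,K_I\succ0$ makes the linearized loop Hurwitz.

Part (iii) is necessary for the guarantee. It makes $\begin{pmatrix}A&B\\C&0\end{pmatrix}$ invertible. Hence $Z$ exists, and by (ii) and the Hautus test the linearized $(x,s)$ system is controllable.

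## 4 Moving-Average Passivity

### 4.1 Windows and cycles

A *window* is a bounded nonincreasing function $k:[0,\infty)\to[0,\infty)$ with $c_k:=1-\int k\ge0$. We take $k$ right-continuous and write $(k*u)(t)=\int_0^\infty k(\tau)u(t-\tau)\,d\tau$. Windows are exactly the mixtures of sliding averages

$$k(\tau)=\int_{(\tau,\infty)}\frac{d\nu(T)}{T}, \tag{4}$$

where $\nu$ is a probability measure on $(0,\infty]$ with $\int d\nu/T<\infty$. Its mass at $\infty$ is $c_k$.

Let $\phi(\omega)=1-\int_0^\infty k(\tau)e^{-j\omega\tau}d\tau$. For $\omega>0$,

$$\operatorname{Re}\phi=c_k+\int_0^\infty k(\tau)(1-\cos\omega\tau)\,d\tau>0,\qquad \operatorname{Im}\phi=\int_{(0,\infty)}\frac{1-\cos\omega T}{\omega T}\,d\nu\ge0. \tag{5}$$

A *cycle* of an agent is a periodic trajectory $(x,u)$ of (1) with $\langle y\rangle=\bar y$. Along a cycle, $s$ is periodic too.

**Definition 3 (Moving-average passivity).** An agent is *$k$-passive* if every cycle satisfies

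$$\big\langle (y-\bar y)^\top(u-k*u)\big\rangle\ge0. \tag{6}$$

Constants added to $u-k*u$ do not affect (6). Thus (6) compares $u$ with the moving average $c_ku^*+k*u$. The case $k=0$ is the cyclic form of EIP, in the sense of cyclo-dissipativity [12], and it follows from (3).

### 4.2 The controller is passive for every window

For signals on $[0,\infty)$, convolutions use the value zero at negative times. Let $e_t$ equal $e$ on $[0,t]$ and zero elsewhere.

**Lemma 1.** Let $G(s)=D_{g^I}(s,s^*)$ and $a=\nabla g^P(e)-\nabla g^P(0)$. For every window and every continuous $e$, the controller (2) satisfies

$$\int_0^te^\top(\tilde u-k*\tilde u)\ \ge\ c_kG(s(t))-G(s(0))+\Delta(t), \tag{7}$$

where

$$\Delta(t)=c_k\int_0^ta^\top e+\int_0^\infty k(\tau)\int_{\mathbb R}D_{g^P}\big(e_t(r+\tau),e_t(r)\big)\,dr\,d\tau\ \ge0 .$$

If $e,\dot e,s$ and $\Delta$ are bounded on $[0,\infty)$, then $e(t)\to0$.

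The proof, in Appendix A.1, applies the convexity inequality behind Zames–Falb multipliers to each potential. The integral term is the reason that $k$ must be nonincreasing.

The lemma already gives a global result for an EIP plant whose actuator has the fading step response $1-\int_0^tk$. Assumption 1 is not needed for this.

**Proposition 1.** Let a plant satisfy (3) with $\rho>0$ and a storage function with compact sublevel sets. Suppose its input deviates from equilibrium by $\tilde u-k*\tilde u+\eta$, where $c_k>0$ and $\eta\in L^2\cap L^\infty$. Under any convex PI controller, every solution is bounded and $y\to\bar y$.

## 5 Exact Conditions for End-to-End Guarantees

### 5.1 Nonlinear agents

**Theorem 1.** Under Assumption 1, the following are equivalent.

- (a) $\mathcal A$ has the end-to-end guarantee.
- (b) No fleet has a periodic solution with $e\not\equiv0$ under a Neural-PI controller.
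- (c) There is one window $k$ for which every agent in $\mathcal A$ is $k$-passive.

The proof is in Appendices A.2–A.4. The main implication is (b)$\Rightarrow$(c), which we outline here.

If no window works, a separation argument gives finitely many cycles that together violate (6) for sliding averages of every length. We show that their input can then be split into two signals. The first is most correlated with $e$ at lag zero, and the second is most correlated with $s$ at lag zero. This splitting explains why no multipliers other than windows are needed.

Next we run many time-shifted copies, using replication as in [9]. Averages over time become sums over the fleet, and the two correlation inequalities become interpolation conditions for two convex functions. A fixed-point argument transfers the resulting oscillation to softplus networks.

### 5.2 When EIP is necessary

**Theorem 2.** Under Assumption 1, the following are equivalent.

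- (a) Every agent is $k$-passive with $k=0$.
- (b) The guarantee holds with $\nabla g^P$ replaced by any $C^1$ map $p$ whose Jacobian has positive definite symmetric part.
- (c) The guarantee holds for the family of all time-scaled agents $\dot x=\epsilon f(x,u)$, $\epsilon>0$.

Suppose these hold. If, for some agent, one convex PI controller drives every initial state in $\mathcal X\times\{s^*\}$ to $(x^*,s^*)$, then that agent satisfies (3) with $\rho=0$.

Thus the gradient structure of the proportional term is what admits plants beyond the cyclic form of EIP. The proof is in Appendix A.5.

### 5.3 Linear agents

The *zeros* of a linear agent are the points where $\begin{pmatrix}\lambda I-A&-B\\C&0\end{pmatrix}$ is singular.

**Theorem 3.** Let $\mathcal A$ consist of controllable linear agents without zeros on the imaginary axis. The following are equivalent.

- (a) Every fleet is globally asymptotically stable under every convex PI controller.
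- (b) Each agent has all zeros in the open left half-plane, $CB=(CB)^\top\succ0$ and $\operatorname{He}Z(0)\succeq0$. Moreover, one window satisfies, for all agents,

$$\operatorname{He}\big[\phi(\omega)Z(j\omega)\big]\succeq0\qquad\text{for all }\omega>0. \tag{8}$$

Condition (8) is a convex feasibility problem in $k$. The proof is in Appendix A.6.

## 6 Examples

### 6.1 A plant that is not passive

Let $P(\lambda)=(\lambda+0.01)^2/(\lambda+1)^3$. Its phase at $\omega=0.1$ is about $151^\circ$, so it is not passive. For $k(\tau)=0.99e^{-\tau}$,

$$\operatorname{Re}[\phi Z]=\frac{0.01+1.99\,\omega^2}{10^{-4}+\omega^2}>0 .$$

By Theorem 3, every convex PI controller globally regulates any number of copies.

The window must be common to the family. This plant needs $\arg\phi(0.1)>60^\circ$, while the passive lag $1/(\lambda+0.1)$ needs $\arg\phi(0.1)\le45^\circ$. Each type is safe in any number, but some mixed fleet oscillates.

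### 6.2 Linear PI stability is not enough

For $w>1$ and small $\delta>0$, take a minimal realization of $P=1/Z$, where

$$Z=2+5H+25H^2+\delta\Big(\lambda-\frac{\lambda^2+1}{(\lambda+1)^2}\Big),\qquad H=\frac{(w-1)\lambda}{2\lambda^2+(w-1)\lambda+2w}.$$

Its zeros are stable, $CB=1/\delta$, and $Z(0)>0$.

Put $\Omega=2(\omega^2-w)/((w-1)\omega)$ and $r=1/(1+\Omega^2)$. At $\delta=0$,

$$Z(j\omega)=2(1-5r)^2-5j\Omega r(1+10r).$$

The real part vanishes only at $\omega=1$ and $\omega=w$, to second order. The imaginary parts there are $6$ and $-6$. The $\delta$ term lowers the real part by $\delta(1-\omega^2)^2/(1+\omega^2)^2$. For small $\delta$, therefore, $\operatorname{Re}Z<0$ only near $w$, where $\operatorname{Im}Z<0$.

**Linear controllers.** An imaginary closed-loop eigenvalue of a fleet would give $Z(j\omega)=-k_P+jk_I/\omega$, where $k_P,k_I>0$ are Rayleigh quotients of the gains. This is impossible. Large $K_P$ is stabilizing because $\operatorname{Re}Z$ is bounded below on the right half-plane. By continuity, all positive definite gains stabilize all fleets.

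**Integer $w$.** At $\omega=1$, (8) forces $\operatorname{Im}\phi(1)=0$. By (5), $\nu$ is carried by $2\pi\mathbb N\cup\{\infty\}$. Then $\operatorname{Im}\phi(w)=0$, and (8) fails at $w$. Since $k$-passivity implies (8) by Lemma 3 below, some Neural-PI controller makes some fleet oscillate.

**Non-integer $w$.** Take $k=\frac{\eta}{2\pi}\mathbf 1_{[0,2\pi)}$ and let $d(\omega)=\min\{(\omega-1)^2,1\}$. Outside a small neighborhood of $w$, we have $\operatorname{Re}Z\ge c\,d$ and $|\operatorname{Im}\phi\operatorname{Im}Z|\le M\eta\, d$, with $c,M>0$ uniform in small $\delta$. So (8) holds there for a fixed small $\eta$. Inside the neighborhood, $\operatorname{Re}[\phi Z]\ge c'\eta-2\delta$ with $c'>0$. Hence for small $\delta$, every convex PI controller is globally stabilizing.

### 6.3 Fleets cannot be replaced by single agents

Let $\dot y=-y+\chi(u)$, where $\chi$ is a smooth non-affine bijection of $\mathbb R$ with $\chi'>0$. With one agent, every closed loop is planar, has negative divergence, and has a unique equilibrium, which is exponentially stable. All bounded solutions converge, by the Bendixson and Poincaré–Bendixson theorems.

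Choose a 1-periodic step function $v$ with $\langle\chi(v)\rangle=\bar y$ and three values whose points on the graph of $\chi$ are not collinear. Let $Y$ be the zero-mean primitive of $\chi(v)-\bar y$. Then $\langle Yv\rangle$ is the signed area of a nondegenerate triangle, and we order the values to make it negative.

For $u(t)=v(t/\epsilon)$, the periodic response is $y-\bar y=\epsilon Y(t/\epsilon)+O(\epsilon^2)$. For any window, $k*u$ is constant up to $O(\epsilon)$. The left side of (6) is therefore $\epsilon\langle Yv\rangle+O(\epsilon^2)<0$. No window works, so some fleet of these agents oscillates.

## 7 Conclusions

Under Assumption 1, moving-average passivity is the exact condition for end-to-end Neural-PI guarantees in fleets of arbitrary size. EIP corresponds to an infinitely long average.

The necessity proof uses full communication and unrestricted gains. It does not bound the size of the oscillating fleet or show that the oscillation is attracting. For nonlinear agents, boundedness of all solutions needs a further hypothesis, such as that of Proposition 1.

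## References

[1] W. Cui, Y. Jiang, B. Zhang, Y. Shi. Structured Neural-PI control with end-to-end stability and output tracking guarantees. arXiv:2305.17777, 2023.

[2] G. H. Hines, M. Arcak, A. K. Packard. Equilibrium-independent passivity: a new definition and numerical certification. *Automatica*, 2011.

[3] J. W. Simpson-Porco. Equilibrium-independent dissipativity with quadratic supply rates. arXiv:1709.06986.

[4] J. E. Colgate, N. Hogan. Robust control of dynamically interacting systems. *Int. J. Control*, 1988.

[5] S. Z. Khong, A. van der Schaft. The converse of the passivity and small-gain theorems for input-output maps. arXiv:1707.00148.

[6] S. Z. Khong, C.-Y. Kao. Converse theorems for integral quadratic constraints. arXiv:1905.10600.

[7] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

[8] M. G. Safonov, V. V. Kulkarni. Zames–Falb multipliers for MIMO nonlinearities. *Int. J. Robust Nonlinear Control*, 2000.

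[9] A. Kharitenko, C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv preprint, 2022.

[10] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. *ICML*, 2017.

[11] Y. Chen, Y. Shi, B. Zhang. Optimal control via neural networks: a convex approach. *ICLR*, 2019.

[12] D. J. Hill, P. J. Moylan. Dissipative dynamical systems: basic input-output and state properties. *J. Franklin Inst.*, 1980.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] J. C. Willems. Dissipative dynamical systems, Part I: general theory. *Arch. Rational Mech. Anal.*, 1972.

## Appendix A: Proofs

Below, $M,M',c,\kappa$ denote positive constants.

### A.1 Proof of Lemma 1 and Proposition 1

We have $\tilde u=a+b$ with $b=\nabla G(s)$.

**Proportional term.** The function $D_{g^P}(\cdot,0)$ has the same Bregman distance as $g^P$. Its integrals along $e_t$ and along $e_t(\cdot+\tau)$ agree. Hence

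$$\int_{\mathbb R}D_{g^P}\big(e_t(r+\tau),e_t(r)\big)dr=\int_0^ta(r)^\top\big(e_t(r)-e_t(r+\tau)\big)dr .$$

Integrating against $k$ gives $\int_0^te^\top(a-k*a)=\Delta(t)$.

**Integral term.** Let $\Gamma(r)=G(s(\min\{r,t\}))\ge0$ and $k_T=\mathbf 1_{[0,T)}/T$. By convexity of $G$,

$$\int_0^te^\top(k_T*b)=\frac1T\int_0^tb(r)^\top\big(s(\min\{r+T,t\})-s(r)\big)dr\le\frac1T\int_0^t\big(\Gamma(r+T)-\Gamma(r)\big)dr\le G(s(t)).$$

By (4), $\int_0^te^\top(k*b)\le(1-c_k)G(s(t))$. Since $\int_0^te^\top b=G(s(t))-G(s(0))$, we obtain (7).

**Tracking.** If $e$ is bounded, $g^P$ is $\kappa$-strongly convex on a ball about $0$ containing its range. Thus

$$\Delta(t)\ge\kappa c_k\|e_t\|_2^2+\frac\kappa2\int_0^\infty k(\tau)\|e_t(\cdot+\tau)-e_t\|_2^2\,d\tau=\frac{\kappa}{2\pi}\int_{\mathbb R}\operatorname{Re}\phi\,|\hat e_t|^2d\omega. \tag{9}$$

If $c_k>0$, Barbalat's lemma gives $e\to0$.

Otherwise $k$ has a positive lower bound on some $[0,T_0]$. Barbalat's lemma then gives $\int_0^{T_0}|e(r+\tau)-e(r)|^2d\tau\to0$ as $r\to\infty$. Since $e$ is Lipschitz, $\sup_{0\le\tau\le T}|e(r+\tau)-e(r)|\to0$ for $T=T_0$, and hence for every $T$. Therefore

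$$|e(r)|\le |s(r+T)-s(r)|/T+o(1).$$

As $s$ is bounded and $T$ is arbitrary, $e\to0$. ∎

For Proposition 1, combine (3), (7) and $-e^\top\eta\le\rho|e|^2+|\eta|^2/(4\rho)$ to get

$$S(x(t))+c_kG(s(t))+\Delta(t)\le S(x(0))+G(s(0))+\|\eta\|_2^2/(4\rho).$$

The convex function $G$ has a unique minimizer, so its sublevel sets are compact. Hence $x$ and $s$ are bounded, and so are $u$ and $\dot e$. Lemma 1 gives tracking. ∎

### A.2 Cycles and linearization

Call any $(x^*,s)$ a *rest state*.

**Lemma 2.** Under Assumption 1:

- (i) Two states within $\delta$ of a rest state can, for small $\delta$, be joined in unit time with deviations $O(\delta)$. The input is smooth and equals $u^*$ near both ends.
- (ii) Every $(x,s)$ can be reached from, and steered to, any given rest state. On a compact set, the steering has uniformly bounded duration, input and error.
- (iii) Let $\zeta$ be a smooth $L$-periodic state-input trajectory of the linearized $(x,s)$ system. For small $\epsilon$ there is a smooth $L$-periodic cycle whose deviation from rest is $\epsilon\zeta+O(\epsilon^2)$ in each $C^r$ norm.

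*Proof.* On any time interval, linear controllability provides smooth compactly supported inputs $w_i$ whose linear responses at the final time form a basis. Add $\sum\theta_iw_i$ to the input and solve for the required endpoint by the implicit function theorem. This proves (i). It also proves (iii), where the endpoint mismatch is $O(\epsilon^2)$.

Repeating (i) joins any two rest states, which together with Assumption 1(i) gives the first part of (ii). An input that steers one state to rest steers nearby states into the range of (i). A finite cover gives uniformity. ∎

For a cycle $\gamma$, define

$$R_\gamma(\tau)=\big\langle u^\top(e-e(\cdot+\tau))\big\rangle,\qquad J_\gamma(T)=\frac{1+T}{T^2}\int_0^TR_\gamma .$$

Replacing $u$ by $\tilde u$ does not change $R_\gamma$. It is $C^1$, with $R_\gamma(0)=0$ and $R_\gamma'(\tau)=-\langle u^\top\dot e(\cdot+\tau)\rangle$. Also

$$\frac1T\int_0^TR_\gamma=\langle u^\top e\rangle-\frac1T\big\langle u^\top(s(\cdot+T)-s)\big\rangle. \tag{10}$$

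So $J_\gamma$ is continuous on the compact interval $[0,\infty]$, with $J_\gamma(0)=R_\gamma'(0)/2$ and $J_\gamma(\infty)=\langle u^\top e\rangle$. Moreover $\|J_\gamma\|_\infty\le2\|R_\gamma\|_{C^1}$.

By (4), inequality (6) reads

$$\int J_\gamma(T)\,\frac{T}{1+T}\,d\nu(T)\le0. \tag{11}$$

Put $\varrho(z)=1-(\sin z)/z$. For $\omega>0$, define

$$\psi_T(\omega)=\frac{1+T}{T}\Big(\varrho(\omega T)+j\,\frac{1-\cos\omega T}{\omega T}\Big),\qquad \psi_0=\frac{j\omega}2,\qquad\psi_\infty=1 .$$

**Lemma 3.** Let Assumption 1 hold. Let $\mu$ be a probability measure on $[0,\infty]$ with $\int J_\gamma\,d\mu\le0$ for all cycles of all agents, and let $\psi=\int\psi_T\,d\mu$. Then:

- (i) $\operatorname{Re}[\psi(\omega)\hat y^{\mathsf H}\hat u]\ge0$ whenever $\omega>0$, $j\omega\hat x=A\hat x+B\hat u$ and $\hat y=C\hat x$.
- (ii) All symmetric $K_P,K_I\succ0$ make the linearized loop of every fleet Hurwitz.
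- (iii) $\operatorname{He}Z(\sigma)\succeq0$ for all but finitely many $\sigma>0$. At infinity, $Z(\lambda)=N\lambda+O(1)$ with $\operatorname{He}N\succeq0$ and $\operatorname{tr}N>0$.
- (iv) There is a window, with $\phi$ a positive multiple of $\psi$, for which all agents are $k$-passive.

*Proof.* (i) Apply Lemma 2(iii) to the sinusoid. The resulting cycle has

$$J_\gamma(T)=-\tfrac{\epsilon^2}{2}\operatorname{Re}[\psi_T(\omega)\hat y^{\mathsf H}\hat u]+O(\epsilon^3),$$

uniformly in $T$. Integrate against $\mu$ and let $\epsilon\to0$.

(ii) The set of gains is connected and contains a stabilizing block-diagonal pair. It suffices to exclude eigenvalues on the imaginary axis. The closed-loop matrix is

$$\begin{pmatrix}A&B\\-C&0\end{pmatrix}\begin{pmatrix}I&0\\-K_PC&K_I\end{pmatrix},$$

which is invertible. For an eigenvalue $j\omega$ with $\omega>0$, summing (i) over the fleet gives

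$$\operatorname{Re}\psi\;\hat y^{\mathsf H}K_P\hat y+\omega^{-1}\operatorname{Im}\psi\;\hat y^{\mathsf H}K_I\hat y\le0 .$$

Since $\psi$ is nonzero and lies in the closed first quadrant, $\hat y=0$. Then $\hat s=0$ and $\hat u=0$, so $j\omega$ is an eigenvalue for all gains. This contradicts Assumption 1(iii).

(iii) By (ii), $Z(\lambda)+K_P+K_I/\lambda$ is nonsingular for $\operatorname{Re}\lambda>0$, apart from the poles of $Z$ and the eigenvalues of $A$.

Suppose $v^\top Z(\sigma)v<0$ for a real $v$ at a non-exceptional $\sigma>0$. Then some symmetric $K\succ0$ has $Kv=-Z(\sigma)v$. The gains $K_P=K/2$, $K_I=\sigma K/2$ give a contradiction.

Write $Z=N\lambda^r+O(\lambda^{r-1})$ with $N\ne0$. Here $r\ge1$ because $P$ is strictly proper, and $\operatorname{He}N\succeq0$ by the preceding paragraph. If $N$ were nilpotent, it would have zero trace, hence be skew-symmetric, hence vanish. So $N$ has nonzero eigenvalues.

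Take any one of them. After conjugation, its argument is some $\alpha\in[0,\pi/2]$. If $r\ge2$ or $\alpha>0$, there is $\vartheta\in(0,\pi/2)$ with

$$\pi-\vartheta<\alpha+r\vartheta<\pi .$$

For large $\lambda$ of argument $\vartheta$, the matrix $Z(\lambda)$ then has an eigenvalue with argument in $(\pi-\vartheta,\pi)$. Such a number equals $-(k_P+k_I/\lambda)$ for positive scalars $k_P,k_I$, a contradiction. Thus $r=1$ and every nonzero eigenvalue of $N$ is positive.

(iv) By (i), $\operatorname{Re}[\psi\operatorname{tr}Z(j\omega)]\ge0$ for large $\omega$. Also, $\omega\operatorname{Im}\psi$ is bounded on bounded sets. With (iii), this gives

$$\omega\operatorname{Im}\psi\le M(1+\operatorname{Re}\psi)\qquad\text{for all }\omega>0.$$

Average over $\omega\in(0,\Omega)$. Since $\varrho(z)$ is comparable to $\min\{z^2,1\}$,

$$\mu(\{0\})\frac{\Omega^2}6+\int_{(0,\infty)}\frac{1+T}{T^2}\varrho(\Omega T)\,d\mu\le M'+M'\int_{(0,\infty)}\frac{1+T}{T}\varrho(\Omega T)\,d\mu .$$

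Both integrals are finite. On the right, the part with $T<1/(2M')$ is at most half the left integral, and the remaining part is bounded in $\Omega$. Letting $\Omega\to\infty$ and using Fatou's lemma gives $\mu(\{0\})=0$ and $\int(1+T)T^{-2}d\mu<\infty$.

Normalize $\frac{1+T}{T}\mu$ to a probability measure $\nu$. Then (4) defines a window, and (11) holds. ∎

By (11), Lemma 3 also applies whenever a common window is given.

### A.3 Proof of Theorem 1: (c)$\Rightarrow$(a)$\Rightarrow$(b)

Local exponential stability follows from Lemma 3(ii).

Take a bounded closed-loop solution and fix one agent. By Lemma 2(ii), extend its trajectory on $[0,t]$ to an excursion that starts and ends at the same rest state. The added pieces have duration, input and error bounded independently of $t$.

Waiting at rest turns the excursion into a cycle. Let the waiting time tend to infinity in (6). Since $k$ is integrable, the single excursion satisfies

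$$\int_{\mathbb R}e^\top(\tilde u-k*\tilde u)\le0 .$$

Every term involving an added piece is bounded independently of $t$, because all signals are bounded and $\int k\le1$. Summing over the agents gives $\int_0^te^\top(\tilde u-k*\tilde u)\le M$ for the original solution. By Lemma 1, $\Delta$ is bounded and $e\to0$.

Periodic solutions are bounded, so (a) implies (b). ∎

### A.4 Proof of Theorem 1: (b)$\Rightarrow$(c)

Suppose (c) fails. We construct an oscillating Neural-PI loop.

**Step 1: separation.** Consider the convex cone generated by all the $J_\gamma$ in $C[0,\infty]$. If it missed the open cone of strictly positive functions, the Hahn–Banach and Riesz theorems would give a measure as in Lemma 3. Part (iv) would then give (c).

So some finite positive combination of the $J_\gamma$ is strictly positive. Taking rational coefficients and repeating cycles, we obtain $\sum_iJ_{\gamma_i}>0$ on $[0,\infty]$.

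**Step 2: a common period.** We claim that, for every sufficiently large $L$, each $\gamma_i$ can be replaced by a smooth $L$-periodic cycle that rests for one time unit, with an arbitrarily small uniform change in $J_{\gamma_i}$.

Steer from rest to $\gamma_i$, follow it for $\ell$ laps, and return to the same rest state. Wait there for between $3$ and $3+L_i$ time units, where $L_i$ is the period of $\gamma_i$. All large periods arise this way.

The signals $u,e,\dot e,s$ are bounded independently of $\ell$. By (10), $|J(T)-J(\infty)|\le M/T$ for $T\ge1$, uniformly in $\ell$. Only a bounded time is spent off $\gamma_i$. Hence, as $\ell\to\infty$, we have $J(\infty)\to J_{\gamma_i}(\infty)$ and $R'\to R'_{\gamma_i}$ uniformly on bounded intervals. Together these give $J\to J_{\gamma_i}$ uniformly.

Now approximate the input in $L^2$ by uniformly bounded smooth inputs, and correct the endpoint during the wait by Lemma 2(i). Both $u$ and $\dot e$ change little in $L^2$, so $R$ changes little in $C^1$. This proves the claim.

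Fix one agent as a *helper*. Choose $L$ so that, with $\omega_0=2\pi/L$, no point $jl\omega_0$ with $l\ge1$ is an eigenvalue of its $A$ or a zero of its $\det P$. This excludes countably many $L$.

Stack the new cycles. Their total correlation $R=\sum_i R_{\gamma_i}$ is smooth and $L$-periodic, and

$$R(0)=0,\qquad R'(0)>0,\qquad F(T):=\int_0^TR>0\quad(0<T\le L).$$

**Step 3: splitting the input.** Let $|\tau|_L$ be the distance from $\tau$ to $L\mathbb Z$. Call a smooth $L$-periodic function *definite* if it vanishes at $0$ and is at least $c|\tau|_L^2$ for some $c>0$. Definiteness survives $C^2$-small periodic perturbations that vanish at $0$ together with their derivative.

We first find a definite $Q$ such that $R-Q'$ is definite. Choose $c,\delta>0$ with $F(\tau)\ge c\tau^2$ on $[0,L]$ and $R(L-t)\le-ct$ on $[0,\delta]$. Let $\beta$ be a smooth probability density supported in $(L-\delta,L-\delta/2)$, extended periodically. For small $\epsilon>0$, put

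$$U=\epsilon(1-\cos\omega_0\tau)+(F(L)-\epsilon L)\beta,\qquad Q(\tau)=\int_0^\tau(R-U).$$

Then $Q$ is periodic and $U=R-Q'$ is definite. Furthermore:

- on $[0,L-\delta]$, we have $Q(\tau)\ge c\tau^2-\epsilon\omega_0^2\tau^3/6$;
- on $[L-\delta,L]$, we have $Q(\tau)=\int_\tau^L(U-R)\ge c(L-\tau)^2/2$.

So $Q$ is definite. Replace it by a $C^3$-close trigonometric polynomial with the same value and first two derivatives at $0$. Both properties persist. Let $K$ be its degree.

By Lemma 2(iii) and the choice of $L$, the helper has arbitrarily small smooth $L$-periodic cycles in which $s$ contains every harmonic $1,\dots,K$. Add one to the stack. This adds a $C^2$-small term $R_h$ to $R$. Add $R_h'(0)(1-\cos\omega_0\tau)/\omega_0^2$ to $Q$. Then $Q$ and $R-Q'$ remain definite.

Let $s,e,u$ be the stacked signals. Define a real trigonometric polynomial $b$ by the Fourier coefficients

$$\hat b_l=-\overline{\hat Q_l}\;\hat s_l/|\hat s_l|^2\qquad(1\le|l|\le K),$$

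and put $a=u-b$. Then

$$\big\langle b^\top(s-s(\cdot+\tau))\big\rangle=Q(\tau),\qquad\big\langle a^\top(e-e(\cdot+\tau))\big\rangle=R(\tau)-Q'(\tau). \tag{12}$$

In the first identity, both sides have the same nonconstant Fourier coefficients and vanish at $0$. The second follows by differentiating the first and using $Q'(0)=0$.

**Step 4: convex interpolation.** The next lemma uses the standard construction of a convex function from supporting functions [13].

**Lemma 4.** Let $z,w$ be smooth and $L$-periodic, and suppose $V(\tau)=\langle w^\top(z-z(\cdot+\tau))\rangle$ is definite. Put $\mathbf z(t)=(z(t+iL/n))_{i=1}^n$, and define $\mathbf w$ likewise. For all large $n$ there is a strongly convex $g$, smooth near the curve $\mathbf z$, with $\nabla g(\mathbf z(t))=\mathbf w(t)$. There is also a smooth map $\pi$ from a neighborhood of the curve to $\mathbb R/L\mathbb Z$ with $\pi(\mathbf z(t))=t$.

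*Proof.* Since $\langle w^\top\dot z\rangle=-V'(0)=0$, the function $q(t)=\int_0^t\mathbf w^\top\dot{\mathbf z}$ is periodic. Set

$$V_n(t,\tau)=\tfrac1n\big[q(t+\tau)-q(t)-\mathbf w(t)^\top(\mathbf z(t+\tau)-\mathbf z(t))\big].$$

Both $V_n$ and $\partial_\tau V_n$ vanish at $\tau=0$. By uniform convergence of Riemann sums, $\ddot q/n\to0$ and $\partial_\tau^2V_n\to V''$ uniformly. Hence $V_n(t,\tau)\ge c|\tau|_L^2$ for large $n$ and all $t,\tau$.

For small $\kappa>0$, define

$$g(\xi)=\max_t\Big\{q(t)+\mathbf w(t)^\top(\xi-\mathbf z(t))+\frac\kappa2|\xi-\mathbf z(t)|^2\Big\}.$$

This function is $\kappa$-strongly convex. At $\xi=\mathbf z(t_0)$, the expression in braces equals

$$q(t_0)-nV_n(t,t_0-t)+\frac\kappa2|\mathbf z(t_0)-\mathbf z(t)|^2\le q(t_0)-\frac{nc}2|t-t_0|_L^2,$$

with equality at $t=t_0$. So the maximizer is unique and nondegenerate.

By compactness and the implicit function theorem, the maximizer is a smooth function $\pi(\xi)$ near the curve. There $\nabla g(\xi)=\mathbf w(\pi(\xi))+\kappa(\xi-\mathbf z(\pi(\xi)))$. ∎

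By (12), Lemma 4 applies to $(e,a)$ and to $(s,b)$ with the same $n$. We obtain strongly convex $g_0^P,g_0^I$ with

$$\nabla g_0^P(\mathbf e(t))+\nabla g_0^I(\mathbf s(t))=\mathbf u(t).$$

The fleet formed by the $n$ shifted stacks therefore has an $L$-periodic closed-loop solution with $\mathbf e\not\equiv0$.

**Step 5: passing to networks.** The linearization along this solution is controllable on $[0,L]$. Indeed, each agent either rests on a subinterval or, in the case of the helper, stays close to rest. Feedback preserves controllability. So there are smooth additive inputs $w_i$, compactly supported in $(0,L)$, whose linear closed-loop responses at time $L$ are the standard basis vectors.

Write $w_i=\alpha_i\mathbf e+v_i$ with constants $\alpha_i$ and $\langle v_i^\top\mathbf e\rangle=0$. Using the map $\pi$ for the curve $\mathbf s$, define

$$h_i(\xi)=\int_0^{\pi(\xi)}v_i^\top\mathbf e+v_i(\pi(\xi))^\top\big(\xi-\mathbf s(\pi(\xi))\big).$$

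This is well defined near the curve, and $\nabla h_i(\mathbf s(t))=v_i(t)$. Extend it by a smooth cutoff. For $\theta$ in a small simplex with $0$ in its interior, the potentials

$$g_\theta^P=g_0^P+\tfrac12\Big(\sum_i\theta_i\alpha_i\Big)|\cdot|^2,\qquad g_\theta^I=g_0^I+\sum_i\theta_ih_i$$

are uniformly strongly convex.

Start their closed loop at the initial point of the periodic solution, and let $\Psi(\theta)$ be the displacement after time $L$. Then $\Psi(0)=0$ and its Jacobian at $0$ is $I$. So $|\Psi(\theta)-\theta|\le r/2$ on a small ball $|\theta|\le r$.

Approximate the potentials at the vertices of the simplex by network potentials, uniformly on a large ball and up to constants. Extend to the simplex by convex combinations. These are again network potentials.

If differentiable convex functions converge pointwise to a differentiable function on an open convex set, their gradients converge locally uniformly [13, Theorem 25.7]. Apply this on small balls covering the two curves. By Gronwall's inequality, sufficiently accurate networks give a continuous displacement map $\widetilde\Psi$ with $|\widetilde\Psi-\Psi|\le r/2$ on $|\theta|\le r$.

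The map $\theta\mapsto\theta-\widetilde\Psi(\theta)$ sends this ball into itself. Brouwer's theorem gives a $\theta$ with $\widetilde\Psi(\theta)=0$, and hence a periodic solution. For small $r$ and accurate networks, its error is close to $\mathbf e$ and is not identically zero.

It remains to check that $s^*$ exists for the networks $\tilde g^P,\tilde g^I$. The vector $\nabla\tilde g^P(0)$ stays bounded as the accuracy increases. By strong convexity of $g_\theta^I$, the function $\tilde g^I(s)-(u^*-\nabla\tilde g^P(0))^\top s$ is larger on a fixed large sphere than at the origin. It therefore has a minimizer $s^*$. We have built a Neural-PI controller that contradicts (b). ∎

### A.5 Proof of Theorem 2

**(a)$\Rightarrow$(b).** With $k=0$, the proofs of Lemma 1, Lemma 3(ii) and Appendix A.3 use only two properties of the proportional term. These are $\operatorname{He}K_P\succ0$, and $(p(e)-p(0))^\top e\ge\kappa|e|^2$ on bounded sets. Both hold for $p$.

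**(a)$\Rightarrow$(c).** Time scaling preserves Assumption 1 and preserves (6) for $k=0$. Apply Theorem 1.

**(b)$\Rightarrow$(a).** For each $\vartheta\in\mathbb R$, form a new agent with input $v$ from two copies of a fixed agent, using

$$u_1=v_1+\vartheta e_2,\qquad u_2=v_2-\vartheta e_1 .$$

Add these agents to $\mathcal A$. The added feedback is skew-symmetric, so (b) gives the guarantee for the enlarged family. Assumption 1 also holds for it. Theorem 1 provides a common window.

Apply Lemma 3(i) to the pair of outputs $(\hat y,j\hat y)$ with $\hat y\neq0$. For all but finitely many $\omega$,

$$\operatorname{Re}\big[\phi(\omega)\big(\hat y^{\mathsf H}Z(j\omega)\hat y+j\vartheta|\hat y|^2\big)\big]\ge0\qquad\text{for all }\vartheta.$$

Hence $\operatorname{Im}\phi\equiv0$, and (5) gives $k=0$.

**(c)$\Rightarrow$(a).** A common window satisfies $\operatorname{Re}[\phi(\omega)\operatorname{tr}Z(j\omega/\epsilon)]\ge0$ for small $\epsilon$. Let $\epsilon\to0$. Since $\operatorname{tr}N>0$, again $\operatorname{Im}\phi\equiv0$ and $k=0$.

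**Storage function.** Take a trajectory from $x^*$ to $x_1$, with supply $\Sigma=\int(y-\bar y)^\top\tilde u$. Close it into a cycle in three stages.

1. Run the given controller from $(x_1,s^*)$ for a long time. By Lemma 1, the supply is nonpositive.
2. Steer exactly to $x^*$ by Lemma 2(i). The supply is arbitrarily small.
3. Cancel the accumulated integral of $e$ by $\ell$ equal moves between rest states. Each has supply $O(\ell^{-2})$.

Now (6) with $k=0$ gives $\Sigma\ge0$. Let $S(x_1)$ be the infimum of such $\Sigma$, which is the required supply of [14]. It is finite and nonnegative, and it vanishes at $x^*$. Concatenation of trajectories gives (3) with $\rho=0$. ∎

### A.6 Proof of Theorem 3

**(a)$\Rightarrow$(b).** Quadratic potentials are allowed, so all positive definite linear PI loops are Hurwitz. Thus Assumption 1 and the end-to-end guarantee hold. Theorem 1 and Lemma 3 give (8), $\operatorname{He}Z(0)\succeq0$ and $Z=N\lambda+O(1)$.

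From $ZP=I$ we get $NCB=I$. Dividing (8) by $\omega\to\infty$ gives $\operatorname{He}(jN)\succeq0$. This matrix has zero trace, so $N=N^\top$, and hence $N\succ0$.

Stability with $K_P=K_I=\kappa I$ shows that

$$\det\begin{pmatrix}\lambda I-A&-B\\C&\frac{\lambda}{\kappa(\lambda+1)}I\end{pmatrix}\neq0\qquad(\operatorname{Re}\lambda>0).$$

Let $\kappa\to\infty$. Hurwitz's theorem excludes zeros in the open right half-plane.

**(b)$\Rightarrow$(a).** A fleet inherits the conditions in (b). Shift its equilibrium to zero, so that $y=-e$. With $N=(CB)^{-1}$, it has the normal form

$$\tilde u=N\dot y+A_{11}y+A_{12}z,\qquad\dot z=A_{21}y+A_{22}z,$$

where $A_{22}$ is Hurwitz. Thus $\tilde u=N\dot y+q*y+\eta_0$, where $q$ is a finite matrix measure on $[0,\infty)$ and $\eta_0\in L^1$.

Since $k$ has bounded variation, integration by parts gives

$$\tilde u-k*\tilde u=N\dot y+q_1*y+\eta_1 .$$

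Here $\eta_1=\eta_0-k*\eta_0+kNy(0)\in L^1$, and $q_1$ is a finite causal measure with transform $\phi Z-j\omega N$.

By (8), causality and Parseval's identity, $\int_0^ty^\top(q_1*y)\ge0$. With (7), this yields

$$\tfrac12y(t)^\top Ny(t)+\Delta(t)\le M+\|\eta_1\|_1\sup_{[0,t]}|y| .$$

So $y$ and $\Delta$ are bounded on the maximal interval of existence.

Next we bound $s$, allowing $c_k=0$. Since $e$ is bounded, $a^\top e\ge\kappa|e|^2$. Computing $\int_0^te^\top\tilde u$ from the controller and from the plant gives

$$G(s(t))\le M-\frac1{2\pi}\int_{\mathbb R}\hat e_t^{\mathsf H}\big(\operatorname{He}Z(j\omega)+\kappa I\big)\hat e_t\,d\omega .$$

The matrix in parentheses is bounded, and it is positive definite near $\omega=0$. Outside any neighborhood of $0$, $\operatorname{Re}\phi$ has a positive lower bound. Hence the matrix is at least $-M'\operatorname{Re}\phi\,I$. By (9), $G(s(t))$ is bounded.

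The solution is therefore global and bounded. Lemma 1 gives $y\to0$, and then $z\to0$. Consequently $N\dot y=\nabla G(s)+o(1)$. Integrating over $[t,t+1]$ and using $\dot s\to0$ gives $\nabla G(s(t))\to0$, so $s\to s^*$.

The same conclusion for quadratic potentials shows that the linearized loop is Hurwitz. This gives Lyapunov stability and completes the proof. ∎
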